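\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\POT}{\mathrm{POT}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\title{\bf Sharp Large-Penalty Rates for Entropic Partial Optimal Transport and Joint Limits for Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
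Entropic partial optimal transport charges a penalty $\lambda$ for unmatched mass and approaches balanced entropic transport as $\lambda\to\infty$. For finite marginals and a fixed regularization $\eps$, Yachimura and Zou bounded the error in the value by $O(\log\lambda/\lambda)$. We show that this error is asymptotic to $2\eps\kappa e^{-\lambda/\eps}$, where $\kappa^2$ is an exponential moment of the cost under the balanced plan. The result holds on Polish spaces whenever this moment is finite, and it comes with non-asymptotic bounds. For finite marginals, we also determine the value error, the unmatched mass, and the plan error for all $\eps$, all $\lambda$, and all costs, up to factors depending only on the weights. They are governed by an explicit piecewise linear rate function, which becomes positive exactly beyond the critical penalty $\lambda_*$ of the unregularized problem. For Gaussian mixtures, it follows that the induced partial plans converge to the maximum-entropy optimal plan as $\eps\to0$ if and only if $(\lambda-\lambda_*)/\eps\to\infty$, and we find the exact order of convergence in total variation.
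\end{abstract}

\noindent{\footnotesize\textbf{Key words.} entropic optimal transport, partial optimal transport, exact penalty, convergence rates, Gaussian mixture models}

\section{Introduction}\label{sec:introduction}

Distributions obtained from data often agree only in part, and a useful matching should be allowed to discard what has no counterpart. The starting point for most computational models of such matchings is entropic optimal transport (OT) \cite{cuturi}. Let $a\in\RR^n$ and $b\in\RR^m$ be probability vectors with positive entries, and let $C=(c_{ij})$ be a nonnegative cost matrix with largest entry $M$. For $\eps>0$, the balanced problem is
\begin{equation}\label{eq:intro-eot}
 \OT_\eps(a,b)=\min_{\omega\in\Pi(a,b)}\bigl\{\langle C,\omega\rangle+\eps E(\omega)\bigr\},\qquad E(\omega)=\sum_{i,j}\omega_{ij}(\log\omega_{ij}-1),
\end{equation}
where $\Pi(a,b)$ is the set of couplings of $a$ and $b$. We denote its minimizer by $\omega^\eps$.

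Partial transport relaxes the marginal constraints \cite{caffarelli,figalli}, and it becomes a balanced problem again once a dummy point is added on each side \cite{caffarelli,chapel}. Yachimura and Zou \cite{YZ} regularize this enlarged problem. Put $\widetilde a=(a,1)$ and $\widetilde b=(b,1)$, and let $\widetilde C^\lambda$ be the matrix $(c_{ij}-2\lambda)$ bordered by a zero row and a zero column. Their entropic partial optimal transport (EPOT) problem is
\begin{equation}\label{eq:intro-epot}
 \OT_{\eps,\lambda}(a,b)=\min_{\Gamma\in\Pi(\widetilde a,\widetilde b)}\bigl\{\langle\widetilde C^\lambda,\Gamma\rangle+\eps E(\Gamma)+2\lambda\bigr\}.
\end{equation}
When $a,b$ are the weights of two Gaussian mixtures and $C$ contains the squared Wasserstein distances between their components, this is a partial version of the mixture transport of \cite{chen,delon}.

Let $\omega^{\eps,\lambda}$ be the upper left $n\times m$ block of the minimizer of \eqref{eq:intro-epot}. The value error and the unmatched mass are
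\begin{equation}\label{eq:intro-errors}
 D_{\eps,\lambda}=\OT_\eps(a,b)-\eps-\OT_{\eps,\lambda}(a,b),\qquad \rho_{\eps,\lambda}=1-\sum_{i,j}\omega^{\eps,\lambda}_{ij}.
\end{equation}
The main estimates of \cite[Proposition~3.3 and Theorem~3.4]{YZ} give, for fixed $\eps$,
\begin{equation}\label{eq:intro-known}
 \rho_{\eps,\lambda}\leq\frac{\eps(n+1)(m+1)}{2\lambda-M}\quad(2\lambda>M),\qquad 0\leq D_{\eps,\lambda}=O\left(\frac{\log\lambda}{\lambda}\right)\quad(\lambda\to\infty).
\end{equation}
That paper also proves $\omega^{\eps,\lambda}\to\omega^\eps$ without a rate. For Gaussian mixtures, it identifies the narrow limit of the induced plans when first $\lambda\to\infty$ and then $\eps\to0$ \cite[Corollary~3.6 and Theorem~4.3]{YZ}.

Two other lines of work suggest that the true decay is exponential. For a fixed linear program, Cominetti and San Mart\'in \cite{cominetti} proved that the entropic minimizers converge exponentially fast as $\eps\to0$ and that the dual solutions converge to a distinguished optimizer, the centroid. Weed \cite{weed} gave non-asymptotic bounds, and Schmitzer \cite[Section~4.3]{schmitzer} proved stability of transport potentials under changes of $\eps$. See \cite{nenna} for unbalanced transport. These results concern the limit $\eps\to0$ for one problem, whereas \eqref{eq:intro-errors} compares two regularized problems as $\lambda$ varies. Secondly, for $n=m$ and uniform weights, the optimality conditions of \eqref{eq:intro-epot} can be rewritten as a vector Dyson equation (Remark~\ref{rem:dyson}). In this special case, the order $e^{-\lambda/\eps}$ at fixed $\eps$ can be read off from the work of Ajanki, Erd\H{o}s, and Kr\"uger \cite{ajanki} and of Kr\"uger and Renfrew \cite{kruger}, with constants depending on $C$ and $\eps$.

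Our purpose is to replace \eqref{eq:intro-known} by matching upper and lower bounds. We begin with fixed $\eps$. Define
\[
 \kappa^2=\sum_{i,j}\omega^\eps_{ij}e^{c_{ij}/\eps},\qquad \chi=\kappa^{-4}\sum_{i,j}\omega^\eps_{ij}e^{2c_{ij}/\eps}.
\]
Theorem~\ref{thm:exact} shows that, for every $\lambda$,
\begin{equation}\label{eq:intro-exact}
 \frac{2\eps}{\chi}\log\bigl(1+\chi\kappa e^{-\lambda/\eps}\bigr)\leq D_{\eps,\lambda}\leq 2\eps\log\bigl(1+\kappa e^{-\lambda/\eps}\bigr).
\end{equation}
Hence $D_{\eps,\lambda}\sim2\eps\kappa e^{-\lambda/\eps}$, and we also prove $\rho_{\eps,\lambda}\sim\kappa e^{-\lambda/\eps}$. The number of points plays no role, and the theorem is proved on Polish spaces with integrable costs.

The leading term in \eqref{eq:intro-exact} need not describe the error when $\eps\to0$ at a fixed penalty. To cover every regime, we construct a piecewise linear function $I$ from the unregularized balanced problem by a shortest-path formula. Theorem~\ref{thm:uniform} states that
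\begin{equation}\label{eq:intro-uniform}
 D_{\eps,\lambda}\asymp(\lambda_*-\lambda)_++\eps e^{-I(\lambda)/\eps},\qquad
 \rho_{\eps,\lambda}\asymp\|\omega^{\eps,\lambda}-\omega^\eps\|_1\asymp e^{-I(\lambda)/\eps}
\end{equation}
for all $\eps$, $\lambda$, and $C$. Here $\asymp$ means equality up to explicit factors depending only on $a$ and $b$, and $\lambda_*\leq M/2$ is the least penalty at which unregularized partial transport has the balanced value. The function $I$ vanishes up to $\lambda_*$. Beyond $\lambda_*$, its slopes have the form $2/k$ with $2\leq k\leq\min\{n,m\}+1$.

For Gaussian mixtures, \eqref{eq:intro-uniform} turns the iterated limit of \cite{YZ} into a joint limit with a necessary and sufficient condition, namely $(\lambda-\lambda_*)/\eps\to\infty$. In particular, the penalty does not have to diverge. The convergence holds in total variation, and Theorem~\ref{thm:gmm} gives its order.

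Section~\ref{sec:preliminaries} sets up the problem for general marginals. Section~\ref{sec:exact} proves the exact rate at fixed $\eps$, and Section~\ref{sec:uniform} proves the uniform estimates. Section~\ref{sec:gmm} treats Gaussian mixtures. Section~\ref{sec:example} computes an example showing sharpness, and Section~\ref{sec:conclusions} contains closing remarks.

\section{Preliminaries}\label{sec:preliminaries}

We write $|\alpha|$ for the mass of a finite nonnegative measure and $\|\cdot\|_1$ for the total variation norm, which is the entrywise $\ell^1$ norm for matrices. Throughout, $\eps>0$, and it is convenient to allow every $\lambda\in\RR$.

\subsection{Entropy}

For finite nonnegative measures, let $H(\alpha|\alpha')=\int\log(\mathrm d\alpha/\mathrm d\alpha')\dd\alpha$ if $\alpha\ll\alpha'$, and $H(\alpha|\alpha')=\infty$ otherwise. We use three standard properties. The function $H$ is jointly convex. If $|\alpha|=|\alpha'|\leq1$, then Pinsker's inequality gives $\|\alpha-\alpha'\|_1^2\leq2H(\alpha|\alpha')$. Finally, if $\mu,\nu$ are probability measures and $\eta$ has mass $\rho>0$ and marginals $r,s$, then
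\begin{equation}\label{eq:superadditive}
 H(r|\mu)+H(s|\nu)\leq H(\eta|\mu\otimes\nu)+\rho\log\rho,
\end{equation}
because the mutual information of $\eta/\rho$ is nonnegative.

The binary entropy $h(x)=-x\log x-(1-x)\log(1-x)$ satisfies, for $x\in[0,1]$ and $\sigma>0$,
\begin{equation}\label{eq:binary}
 h(x)+x\log\sigma\leq\log(1+\sigma),\qquad\text{with equality at }x=\frac{\sigma}{1+\sigma}.
\end{equation}

\subsection{Entropic partial transport for general marginals}\label{subsec:general}

Let $\mu$ and $\nu$ be Borel probability measures on Polish spaces $\X$ and $\Y$, and let $0\leq c\in L^1(\mu\otimes\nu)$. Let $\Pi_\leq(\mu,\nu)$ consist of the nonnegative measures $\omega$ on $\X\times\Y$ whose marginals are dominated by $\mu$ and $\nu$. To each such $\omega$ we attach
\[
 r=\mu-(\pi_1)_\#\omega,\qquad s=\nu-(\pi_2)_\#\omega,\qquad Z=|\omega|,\qquad\rho=1-Z=|r|=|s|,
\]
and we set
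\begin{equation}\label{eq:J}
 J_\lambda(\omega)=\int c\dd\omega+2\lambda\rho+\eps\bigl[H(\omega|\mu\otimes\nu)+H(r|\mu)+H(s|\nu)+Z\log Z\bigr].
\end{equation}
On $\Pi(\mu,\nu)$ this reduces to $J(\omega)=\int c\dd\omega+\eps H(\omega|\mu\otimes\nu)$. The following result goes back to \cite{csiszar,ruschendorf}. See \cite[Section~4]{nutz} for this form.

\begin{thm}\label{thm:potentials}
The functional $J$ has a unique minimizer $\omega^\eps$ on $\Pi(\mu,\nu)$. There exist $\varphi\in L^1(\mu)$ and $\psi\in L^1(\nu)$ such that
\begin{equation}\label{eq:potentials}
 \frac{\mathrm d\omega^\eps}{\mathrm d(\mu\otimes\nu)}(x,y)=\exp\left(\frac{\varphi(x)+\psi(y)-c(x,y)}{\eps}\right).
\end{equation}
\end{thm}

Add a dummy point of mass one to each space, obtaining measures $\widetilde\mu$ and $\widetilde\nu$. The map
\[
 \omega\longmapsto\Gamma=\begin{pmatrix}\omega&r\\ s&Z\end{pmatrix}
\]
is a bijection from $\Pi_\leq(\mu,\nu)$ onto $\Pi(\widetilde\mu,\widetilde\nu)$. If $\widetilde c^\lambda$ equals $c-2\lambda$ on $\X\times\Y$ and zero elsewhere, then
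\[
 J_\lambda(\omega)=\int\widetilde c^\lambda\dd\Gamma+\eps H(\Gamma|\widetilde\mu\otimes\widetilde\nu)+2\lambda.
\]
Theorem~\ref{thm:potentials} applies to this problem after the masses are halved and a constant is added to the cost. Hence $J_\lambda$ has a unique minimizer $\omega^{\eps,\lambda}$. The corresponding $\Gamma$ has a positive density, so the unmatched mass $\rho_{\eps,\lambda}$ lies in $(0,1)$. We define
\begin{equation}\label{eq:D}
 D_{\eps,\lambda}=J(\omega^\eps)-J_\lambda(\omega^{\eps,\lambda})\geq0.
\end{equation}

For finite marginals, put $e_0=\sum_ia_i\log a_i+\sum_jb_j\log b_j$. Then $E(\omega)=H(\omega|a\otimes b)+e_0-1$ on $\Pi(a,b)$, and $E(\Gamma)=H(\Gamma|\widetilde a\otimes\widetilde b)+e_0-2$ on $\Pi(\widetilde a,\widetilde b)$. Thus the minimizers above are those of \eqref{eq:intro-eot} and \eqref{eq:intro-epot}, and \eqref{eq:D} agrees with \eqref{eq:intro-errors}.

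\section{The Exact Large-Penalty Rate}\label{sec:exact}

This section works in the setting of Section~\ref{subsec:general}. We define
\begin{equation}\label{eq:kappa}
 \kappa=\left(\int e^{c/\eps}\dd\omega^\eps\right)^{1/2}\in[1,\infty],\qquad q=\kappa e^{-\lambda/\eps}.
\end{equation}
When $\kappa<\infty$, we also put $\chi=\kappa^{-4}\int e^{2c/\eps}\dd\omega^\eps\in[1,\infty]$.

\subsection{Bounds for the value}

By \eqref{eq:potentials}, every $\omega\in\Pi_\leq(\mu,\nu)$ satisfies
\[
 \int c\dd\omega+\eps H(\omega|\mu\otimes\nu)=\eps H(\omega|\omega^\eps)+\int\varphi\dd(\mu-r)+\int\psi\dd(\nu-s)
\]
in $(-\infty,\infty]$. In particular, $J(\omega^\eps)=\int\varphi\dd\mu+\int\psi\dd\nu$ and $c\in L^1(\omega^\eps)$. Subtracting, we obtain
\begin{equation}\label{eq:identity}
\begin{split}
 \frac{J_\lambda(\omega)-J(\omega^\eps)}{\eps}={}&H(\omega|\omega^\eps)+H(r|\mu)+H(s|\nu)+Z\log Z\\
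 &+\frac1\eps\left(2\lambda\rho-\int\varphi\dd r-\int\psi\dd s\right).
\end{split}
\end{equation}
Both bounds for the value come from this identity.

\begin{lem}\label{lem:upper}
If $\kappa<\infty$, then
\begin{equation}\label{eq:upper}
 D_{\eps,\lambda}+\eps H\bigl(\omega^{\eps,\lambda}\,\big|\,(1-\rho_{\eps,\lambda})\omega^\eps\bigr)\leq2\eps\log(1+q).
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:potentials}, $\kappa^2=\int e^{\varphi/\eps}\dd\mu\int e^{\psi/\eps}\dd\nu$. After moving a constant from $\varphi$ to $\psi$, both factors equal $\kappa$. Then $\widehat\mu=\kappa^{-1}e^{\varphi/\eps}\mu$ and $\widehat\nu=\kappa^{-1}e^{\psi/\eps}\nu$ are probability measures. For $\omega=\omega^{\eps,\lambda}$, we have
\[
 H(r|\mu)-\frac1\eps\int\varphi\dd r=H(r|\rho\widehat\mu)+\rho\log\frac\rho\kappa,
\]
and similarly for $s$. Also, $H(\omega|\omega^\eps)=H(\omega|Z\omega^\eps)+Z\log Z$. Hence \eqref{eq:identity} becomes
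\[
 -\frac{D_{\eps,\lambda}}{\eps}=H(\omega|Z\omega^\eps)+H(r|\rho\widehat\mu)+H(s|\rho\widehat\nu)-2\bigl(h(\rho)+\rho\log q\bigr).
\]
Each relative entropy compares two measures of equal mass and is therefore nonnegative. Dropping the second and third of them and using \eqref{eq:binary} proves \eqref{eq:upper}.
\end{proof}

For the lower bound, we remove from $\omega^\eps$ a fraction of mass that increases with the cost.

\begin{lem}\label{lem:lower}
Let $Y\in L^2(\omega^\eps)$ satisfy $1\leq Y\leq e^{c/\eps}$. Put $\kappa_Y^2=\int Y\dd\omega^\eps$, $\chi_Y=\kappa_Y^{-4}\int Y^2\dd\omega^\eps$, and $q_Y=\kappa_Ye^{-\lambda/\eps}$. Then
\begin{equation}\label{eq:lower}
 D_{\eps,\lambda}\geq\frac{2\eps}{\chi_Y}\log(1+\chi_Yq_Y).
\end{equation}
\end{lem}

\begin{proof}
Set $X=e^{-2\lambda/\eps}Y$ and $\xi=X/(\sigma+X)$, where $\sigma>0$. As $\sigma$ runs from $0$ to $\infty$, the integral $\int\xi\dd\omega^\eps$ decreases continuously from $1$ to $0$. We may therefore choose $\sigma$ so that
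\[
 \rho:=\int\xi\dd\omega^\eps=\frac\sigma{1+\sigma}.
\]
Let $\eta=\xi\omega^\eps$ and $\omega=\omega^\eps-\eta\in\Pi_\leq(\mu,\nu)$. The residuals $r,s$ of $\omega$ are the marginals of $\eta$. By \eqref{eq:superadditive} and \eqref{eq:potentials},
\[
 H(r|\mu)+H(s|\nu)-\frac1\eps\left(\int\varphi\dd r+\int\psi\dd s\right)\leq\int\xi\left(\log\xi-\frac c\eps\right)\dd\omega^\eps+\rho\log\rho.
\]
We insert this into \eqref{eq:identity} and use $(c-2\lambda)/\eps\geq\log X$. This gives
\begin{align}
 \frac{D_{\eps,\lambda}}{\eps}&\geq\int\left(h(\xi)+\xi\log\frac X\sigma\right)\dd\omega^\eps+h(\rho)+\rho\log\sigma\notag\\
 &=\int\log\left(1+\frac X\sigma\right)\dd\omega^\eps+\log(1+\sigma),\label{eq:thinning}
\end{align}
where the equality case of \eqref{eq:binary} is used twice.

For $t>0$, the function $y\mapsto y^{-1}\log(1+ty)=\int_0^t(1+uy)^{-1}\dd u$ is convex. Under the probability measure $\kappa_Y^{-2}Y\omega^\eps$, the mean of $Y$ is $\chi_Y\kappa_Y^2$. Jensen's inequality with $t=e^{-2\lambda/\eps}/\sigma$ therefore yields
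\[
 \int\log\left(1+\frac X\sigma\right)\dd\omega^\eps\geq\frac1{\chi_Y}\log\left(1+\frac{\chi_Yq_Y^2}{\sigma}\right).
\]
Since $\chi_Y\geq1$, we also have $\log(1+\sigma)\geq\chi_Y^{-1}\log(1+\chi_Y\sigma)$. Finally, the Cauchy--Schwarz inequality gives $(1+\chi_Yq_Y^2/\sigma)(1+\chi_Y\sigma)\geq(1+\chi_Yq_Y)^2$. Combining these three estimates with \eqref{eq:thinning} proves \eqref{eq:lower}.
\end{proof}

\subsection{Asymptotics of the value, the mass, and the plan}

The next lemma transfers information from the value to the unmatched mass.

\begin{lem}\label{lem:shift}
For every $t>0$,
\begin{equation}\label{eq:shift}
 D_{\eps,\lambda-\eps\log t}\leq D_{\eps,\lambda}+2\eps\log\bigl(1+(t-1)\rho_{\eps,\lambda}\bigr).
\end{equation}
\end{lem}

\begin{proof}
The functional $G(\omega)=J_\lambda(\omega)+2\eps h(\rho)$ can be written as
\[
 G(\omega)=\int c\dd\omega+2\lambda\rho+\eps\bigl[H(\omega|Z\,\mu\otimes\nu)+H(r|\rho\mu)+H(s|\rho\nu)\bigr].
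\]
It is convex, since $r,s,Z,\rho$ are affine in $\omega$ and $H$ is jointly convex. Write $\omega_0=\omega^{\eps,\lambda}$, $\rho_0=\rho_{\eps,\lambda}$, and $\sigma=\rho_0/(1-\rho_0)$. For $\omega\in\Pi_\leq(\mu,\nu)$ and $u\in(0,1)$, convexity and the minimality of $\omega_0$ give
\[
 u\bigl(G(\omega)-G(\omega_0)\bigr)\geq G\bigl(\omega_0+u(\omega-\omega_0)\bigr)-G(\omega_0)\geq2\eps\bigl[h(\rho_0+u(\rho-\rho_0))-h(\rho_0)\bigr].
\]
Divide by $u$ and let $u\to0$. Since $h'(\rho_0)=-\log\sigma$ and $h(\rho_0)+\rho_0\log\sigma=\log(1+\sigma)$, we obtain
\[
 J_\lambda(\omega)\geq J_\lambda(\omega_0)+2\eps\bigl[\log(1+\sigma)-h(\rho)-\rho\log\sigma\bigr].
\]
Now $J_{\lambda-\eps\log t}(\omega)=J_\lambda(\omega)-2\eps\rho\log t$. By \eqref{eq:binary},
\[
 J_{\lambda-\eps\log t}(\omega)\geq J_\lambda(\omega_0)-2\eps\log\frac{1+t\sigma}{1+\sigma}.
\]
The last fraction equals $1+(t-1)\rho_0$, and minimizing over $\omega$ proves \eqref{eq:shift}.
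\end{proof}

\begin{thm}\label{thm:exact}
Let $0\leq c\in L^1(\mu\otimes\nu)$ and $\eps>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Whether $\kappa$ is finite or infinite,
\begin{equation}\label{eq:exact-limit}
 \lim_{\lambda\to\infty}e^{\lambda/\eps}D_{\eps,\lambda}=2\eps\kappa.
\end{equation}
\item If $\kappa<\infty$, then $e^{\lambda/\eps}\rho_{\eps,\lambda}\to\kappa$ as $\lambda\to\infty$, and for every $\lambda$,
\begin{equation}\label{eq:exact-upper}
 D_{\eps,\lambda}\leq2\eps\log(1+q),\qquad\rho_{\eps,\lambda}\leq\frac q{1+q}.
\end{equation}
\item If also $\chi<\infty$, then for every $\lambda$,
\begin{gather}
 D_{\eps,\lambda}\geq\frac{2\eps}\chi\log(1+\chi q),\qquad\rho_{\eps,\lambda}\geq q-2\chi q^2,\label{eq:exact-lower}\\
 \rho_{\eps,\lambda}\leq\|\omega^{\eps,\lambda}-\omega^\eps\|_1\leq\rho_{\eps,\lambda}+\sqrt{2(\chi-1)}\,q.\label{eq:exact-plan}
\end{gather}
\end{enumerate}
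\end{thm}

\begin{proof}
Lemma~\ref{lem:lower} with $Y=\min\{e^{c/\eps},k\}$, $k\geq1$, gives $\liminf_{\lambda\to\infty}e^{\lambda/\eps}D_{\eps,\lambda}\geq2\eps\kappa_Y$. By monotone convergence, $\kappa_Y\to\kappa$ as $k\to\infty$. If $\kappa<\infty$, Lemma~\ref{lem:upper} gives the first bound in \eqref{eq:exact-upper} and hence the matching upper limit. This proves (i).

Let $t\to0$ in \eqref{eq:shift}. The left-hand side is nonnegative, so $-2\eps\log(1-\rho_{\eps,\lambda})\leq D_{\eps,\lambda}$. The second bound in \eqref{eq:exact-upper} thus follows from the first. Taking $t=2$ instead gives
\begin{equation}\label{eq:mass-from-value}
 \rho_{\eps,\lambda}\geq\frac{D_{\eps,\lambda-\eps\log2}-D_{\eps,\lambda}}{2\eps}.
\end{equation}
By (i), the right-hand side is $2q-q+o(q)$ as $\lambda\to\infty$. This completes (ii).

The first bound in \eqref{eq:exact-lower} is Lemma~\ref{lem:lower} with $Y=e^{c/\eps}$. Inserted into \eqref{eq:mass-from-value}, it gives $\rho_{\eps,\lambda}\geq\chi^{-1}\log(1+2\chi q)-q\geq q-2\chi q^2$. Inserted into \eqref{eq:upper}, it gives
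\[
 H\bigl(\omega^{\eps,\lambda}\,\big|\,(1-\rho_{\eps,\lambda})\omega^\eps\bigr)\leq2\int_0^q\left(\frac1{1+u}-\frac1{1+\chi u}\right)\dd u\leq(\chi-1)q^2.
\]
Pinsker's inequality and the triangle inequality yield the upper bound in \eqref{eq:exact-plan}. The lower bound follows by comparing total masses.
\end{proof}

\begin{rem}\label{rem:bounded}
If $c\leq M$, then $\kappa\leq e^{M/(2\eps)}$ and $\chi\leq e^{M/\eps}$, so the whole theorem applies. In particular, \eqref{eq:intro-known} improves to
\[
 \rho_{\eps,\lambda}\leq\frac1{1+e^{(2\lambda-M)/(2\eps)}},\qquad D_{\eps,\lambda}\leq2\eps\log\left(1+e^{-(2\lambda-M)/(2\eps)}\right).
\]
For $c\equiv M$ we have $\chi=1$, and the bound for the value is an equality. For unbounded costs, \eqref{eq:exact-limit} shows that $D_{\eps,\lambda}=O(e^{-\lambda/\eps})$ holds if and only if $\kappa<\infty$.
\end{rem}

The function $\lambda\mapsto D_{\eps,\lambda}$ is a maximum of affine functions, and $-2\rho_{\eps,\lambda}$ is a subgradient at $\lambda$. When $\kappa<\infty$, it tends to zero at infinity, and therefore
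\begin{equation}\label{eq:integral}
 D_{\eps,\lambda}=2\int_\lambda^\infty\rho_{\eps,u}\dd u.
\end{equation}

\section{Estimates Uniform in the Regularization and the Cost}\label{sec:uniform}

From now on the marginals are the finite vectors $a$ and $b$. We regard the set $\X$ of rows and the set $\Y$ of columns as the two sides of a complete bipartite graph, whose edges $e=(i,j)$ we call cells. A \emph{cut} is a nonempty proper subset $S$ of $\X\sqcup\Y$. For a cut, put
\[
 w(S)=\sum_{i\in S\cap\X}a_i-\sum_{j\in S\cap\Y}b_j,
\]
and let $\partial^+S=\{(i,j):i\in S,\ j\notin S\}$ and $\partial^-S=\{(i,j):i\notin S,\ j\in S\}$. Passing to the complement changes the sign of $w$ and exchanges $\partial^+$ and $\partial^-$. Every $\omega\in\Pi(a,b)$ satisfies
\begin{equation}\label{eq:cut-balance}
 \omega(\partial^+S)-\omega(\partial^-S)=w(S).
\end{equation}
The weights are \emph{nondegenerate} if $w(S)\neq0$ for every cut. Generic weights are nondegenerate, but uniform weights with $n=m\geq2$ are not. We use the constants
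\begin{equation}\label{eq:constants}
\begin{gathered}
 N=\min\{n,m\},\qquad Q=(n+1)(m+1),\qquad\delta=\min\{|w(S)|:w(S)\neq0\}\in(0,1],\\
 \beta=(n+m)\log(Q/\delta),\qquad A=e^{2\beta},
\end{gathered}
\end{equation}
all of which depend only on $a$ and $b$. Absorbing the weights into the potentials in \eqref{eq:potentials}, we write
\begin{equation}\label{eq:finite-potentials}
 \omega^\eps_{ij}=\exp\bigl((f^\eps_i+g^\eps_j-c_{ij})/\eps\bigr).
\end{equation}

\subsection{Centered potentials}

We first select one dual solution of the unregularized problem. It is the limit of the entropic potentials, that is, the centroid of \cite{cominetti}. We describe it by cut conditions, in the manner of the max-balanced graphs of Schneider and Schneider \cite{schneider}.

\begin{dfn}\label{dfn:centered}
A pair $(f,g)\in\RR^n\times\RR^m$ is \emph{centered} if the reduced costs $\bar c_{ij}=c_{ij}-f_i-g_j$ are nonnegative and every cut $S$ satisfies the following conditions:
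\begin{enumerate}[label=\textup{(\alph*)}]
\item if $w(S)>0$, then $\min_{\partial^+S}\bar c=0$;
\item if $w(S)=0$, then $\min_{\partial^+S}\bar c=\min_{\partial^-S}\bar c$.
\end{enumerate}
\end{dfn}

These minima are over nonempty sets, by \eqref{eq:cut-balance} applied to $a\otimes b$. The next lemma is a stability estimate of the type proved in \cite[Section~4.3]{schmitzer}. We give a proof of the form that we need.

\begin{lem}\label{lem:centered}
A centered pair exists, and the sums $f_i+g_j$ are unique. For every $\eps>0$ and every cell,
\begin{equation}\label{eq:centered}
 |f^\eps_i+g^\eps_j-f_i-g_j|\leq\beta\eps,\qquad\text{that is,}\qquad e^{-\beta}\leq\omega^\eps_{ij}e^{\bar c_{ij}/\eps}\leq e^\beta.
\end{equation}
\end{lem}

\begin{proof}
Put $c^\eps_{ij}=c_{ij}-f_i^\eps-g_j^\eps=-\eps\log\omega^\eps_{ij}\geq0$ and $\ell=\log(nm/\delta)$. Each sum in \eqref{eq:cut-balance} lies between its largest term and $nm$ times that term. Hence
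\begin{equation}\label{eq:almost-centered}
 \min_{\partial^+S}c^\eps\leq\eps\ell\quad\text{if }w(S)>0,\qquad
 \Bigl|\min_{\partial^+S}c^\eps-\min_{\partial^-S}c^\eps\Bigr|\leq\eps\ell\quad\text{if }w(S)=0.
\end{equation}
All sums $f_i^\eps+g_j^\eps$ are at most $M$. Given $i$ and $j$, apply \eqref{eq:almost-centered} to $\{i\}$ and to the complement of $\{j\}$. We find $j'$ and $i'$ such that $f_i^\eps+g_{j'}^\eps\geq-\eps\ell$ and $f_{i'}^\eps+g_j^\eps\geq-\eps\ell$. Thus $f_i^\eps+g_j^\eps\geq-M-2\eps\ell$. With the normalization $f_1^\eps=0$, the potentials are therefore bounded as $\eps\to0$. By \eqref{eq:almost-centered}, each cluster point is centered.

Now let $(f,g)$ be any centered pair, and fix $\eps>0$. Define $p$ on $\X\sqcup\Y$ by $p(i)=f_i^\eps-f_i$ for rows and $p(j)=g_j-g_j^\eps$ for columns. Then $c_{ij}^\eps=\bar c_{ij}-p(i)+p(j)$. Consider two consecutive distinct values of $p$, at distance $\zeta>0$, and let $S$ be the set where $p$ is at least the larger one. We have
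\[
 c^\eps\leq\bar c-\zeta\quad\text{on }\partial^+S,\qquad c^\eps\geq\bar c+\zeta\quad\text{on }\partial^-S.
\]
The case $w(S)>0$ is impossible, since (a) would produce a negative entry of $c^\eps$. If $w(S)<0$, then \eqref{eq:almost-centered} for the complement of $S$ gives $\zeta\leq\eps\ell$. If $w(S)=0$, then (b) and \eqref{eq:almost-centered} give $2\zeta\leq\eps\ell$. There are at most $n+m-1$ such gaps, so $\max p-\min p\leq\beta\eps$. This proves \eqref{eq:centered}. Letting $\eps\to0$ in \eqref{eq:centered} proves uniqueness.
\end{proof}

\subsection{The rate function}

Fix a centered pair $(f,g)$. A \emph{path} is a sequence $P=(i_1,j_1,\ldots,i_k,j_k)$ of distinct vertices that alternate between rows and columns, so that $1\leq k\leq N$. Its endpoints are $i_P=i_1$ and $j_P=j_k$. Its forward and backward cells are
\[
 F(P)=\{(i_l,j_l):1\leq l\leq k\},\qquad B(P)=\{(i_{l+1},j_l):1\leq l<k\}.
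\]
Decreasing a coupling on $F(P)$ and increasing it by the same amount on $B(P)$ leaves mass unmatched at the two endpoints only. We call $P$ \emph{tight} if $\bar c=0$ on $F(P)$. Tight paths exist, by condition (a) for a single row.

\begin{dfn}\label{dfn:rate}
For $\theta\geq0$, let
\begin{equation}\label{eq:Lambda}
 \Lambda_P(\theta)=\theta+\frac12\Bigl(f_{i_P}+g_{j_P}-\sum_{e\in B(P)}(\bar c_e-\theta)_+\Bigr),\qquad\Lambda(\theta)=\max_{P\text{ tight}}\Lambda_P(\theta).
\end{equation}
The \emph{critical penalty} and the \emph{rate function} are
\begin{equation}\label{eq:rate}
 \lambda_*=\Lambda(0),\qquad I(\lambda)=\min\{\theta\geq0:\Lambda(\theta)\geq\lambda\}.
\end{equation}
\end{dfn}

The maximum in \eqref{eq:Lambda} is a shortest-path computation. Consider the directed graph with an arc $i\to j$ of length zero whenever $\bar c_{ij}=0$, and an arc $j\to i$ of length $(\bar c_{ij}-\theta)_+$ for every cell. Tight paths are exactly its simple directed paths from $\X$ to $\Y$. Since the lengths are nonnegative, its directed distance $d_\theta$ satisfies the triangle inequality, and
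\begin{equation}\label{eq:shortest}
 \Lambda(\theta)=\theta+\frac12\max_{i,j}\bigl\{f_i+g_j-d_\theta(i,j)\bigr\}.
\end{equation}
Put $\lambda_\infty=\frac12\max_{i,j}(f_i+g_j)$. Then $\lambda_*\leq\lambda_\infty\leq M/2$.

\begin{lem}\label{lem:rate}
The functions $\Lambda$ and $I$ have the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $P$ is any path with $\bar c\leq\theta$ on $F(P)$, then $\Lambda_P(\theta)\leq\Lambda(\theta)$.
\item The function $I$ is continuous and vanishes on $(-\infty,\lambda_*]$. On $[\lambda_*,\infty)$ it is the inverse of $\Lambda$, and it is piecewise linear with slopes in $\{2/k:k=2,\ldots,N+1\}$.
\item One has $I(\lambda)=\lambda-\lambda_\infty$ for $\lambda\geq\lambda_\infty+\max\bar c$. If the weights are nondegenerate, then $\lambda_*=\lambda_\infty$ and $I(\lambda)=(\lambda-\lambda_*)_+$ for every $\lambda$.
\end{enumerate}
\end{lem}

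\begin{proof}
Fix $\theta\geq0$ and a row $i$. Let $S$ be the set of vertices reachable from $i$ along arcs of length zero, and suppose that some column $j$ is not in $S$. Then $S$ is a cut, $\bar c>0$ on $\partial^+S$, and $\bar c>\theta$ on $\partial^-S$. Condition (a), applied to $S$ and to its complement, forces $w(S)=0$. Since $(i,j)\in\partial^+S$, condition (b) then gives $\bar c_{ij}>\theta$. We have shown that
\begin{equation}\label{eq:zero-distance}
 d_\theta(i,j)=0\qquad\text{if }\bar c_{ij}\leq\theta\text{ or if the weights are nondegenerate.}
\end{equation}

For a path as in (i), the triangle inequality and \eqref{eq:zero-distance} give $d_\theta(i_P,j_P)\leq\sum_{e\in B(P)}(\bar c_e-\theta)_+$. Hence (i) follows from \eqref{eq:shortest}.

Each $\Lambda_P$ is continuous and piecewise linear, with slope $1+\frac12\#\{e\in B(P):\bar c_e>\theta\}$. This slope belongs to $\{k/2:k=2,\ldots,N+1\}$. The finite maximum $\Lambda$ inherits these properties, which proves (ii).

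Finally, \eqref{eq:shortest} and \eqref{eq:zero-distance} give $\Lambda(\theta)=\theta+\lambda_\infty$ for $\theta\geq\max\bar c$, and for all $\theta\geq0$ if the weights are nondegenerate. This proves (iii).
\end{proof}

\subsection{Decomposition of the plan error}

In the rest of this section, $\omega=\omega^{\eps,\lambda}$, and $r,s,Z,\rho$ are the associated quantities. The product form \eqref{eq:potentials} of the enlarged minimizer gives
\begin{equation}\label{eq:cross-ratio}
 r_is_j=Z\,\omega_{ij}\,e^{(c_{ij}-2\lambda)/\eps}.
\end{equation}
Together with \eqref{eq:finite-potentials}, this yields
\begin{equation}\label{eq:log-ratio}
 \eps\log\frac{\omega_{ij}}{\omega^\eps_{ij}}=(\eps\log r_i-f_i^\eps)+(\eps\log s_j-g_j^\eps)+2\lambda-\eps\log Z.
\end{equation}
The alternating sum of \eqref{eq:log-ratio} along any path $P$ telescopes to
\begin{equation}\label{eq:path-identity}
 2\lambda=f^\eps_{i_P}+g^\eps_{j_P}+\eps\log\frac Z{r_{i_P}s_{j_P}}+\eps\sum_{e\in F(P)}\log\frac{\omega_e}{\omega_e^\eps}-\eps\sum_{e\in B(P)}\log\frac{\omega_e}{\omega_e^\eps}.
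\end{equation}

The following proposition rests on the classical decomposition of a flow into paths and cycles \cite[Chapter~3]{ahuja}.

\begin{prop}\label{prop:flow}
For all $\eps$, $\lambda$, and $C$,
\begin{equation}\label{eq:plan-mass}
 \max_e|\omega_e-\omega_e^\eps|\leq\rho\leq\|\omega-\omega^\eps\|_1\leq(2N-1)\rho.
\end{equation}
Moreover, there is a path $P$ such that each of the numbers
\begin{equation}\label{eq:heavy-path}
 r_{i_P},\qquad s_{j_P},\qquad\omega_e^\eps-\omega_e\quad(e\in F(P)),\qquad\omega_e-\omega_e^\eps\quad(e\in B(P))
\end{equation}
is at least $\rho/Q$.
\end{prop}

\begin{proof}
Orient a cell from $i$ to $j$ if $\omega^\eps_{ij}>\omega_{ij}$, and from $j$ to $i$ if $\omega^\eps_{ij}<\omega_{ij}$. Let it carry the flow $|\omega^\eps_{ij}-\omega_{ij}|$. Add a source that sends $r_i$ to each row $i$ and a sink that receives $s_j$ from each column $j$. The matrix $\omega^\eps-\omega$ has row sums $r$ and column sums $s$, so this is a flow of value $\rho$ on fewer than $Q$ arcs.

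By \eqref{eq:log-ratio}, $\log(\omega^\eps_{ij}/\omega_{ij})=p(i)-p(j)$ for some function $p$ on $\X\sqcup\Y$. This function decreases strictly along every oriented cell, so there is no directed cycle. The flow is therefore a sum of at most $Q$ positive flows along simple directed paths from the source to the sink, and their values add up to $\rho$. Each of these paths uses at most $2N-1$ cells, each at most once. This gives the first and last inequalities in \eqref{eq:plan-mass}, and the middle one follows by comparing total masses. A path of largest value carries at least $\rho/Q$, which proves the assertion about \eqref{eq:heavy-path}.
\end{proof}

\subsection{Two-sided estimates}

We can now determine all three errors throughout the parameter range.

\begin{thm}\label{thm:uniform}
Let $N$ and $A$ be given by \eqref{eq:constants}. For every nonnegative cost matrix $C$, every $\eps>0$, and every $\lambda\in\RR$,
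\begin{gather}
 A^{-1}e^{-I(\lambda)/\eps}\leq\rho_{\eps,\lambda}\leq A\,e^{-I(\lambda)/\eps},\label{eq:uniform-mass}\\
 A^{-1}e^{-I(\lambda)/\eps}\leq\|\omega^{\eps,\lambda}-\omega^\eps\|_1\leq(2N-1)A\,e^{-I(\lambda)/\eps},\label{eq:uniform-plan}\\
 \frac2A\leq\frac{\OT_\eps(a,b)-\eps-\OT_{\eps,\lambda}(a,b)}{(\lambda_*-\lambda)_++\eps e^{-I(\lambda)/\eps}}\leq(N+1)A.\label{eq:uniform-value}
\end{gather}
\end{thm}

\begin{proof}
Put $\theta=-\eps\log\rho>0$ and $\theta^\pm=\theta\pm2\beta\eps$. The estimate \eqref{eq:uniform-mass} is equivalent to $\theta^-\leq I(\lambda)\leq\theta^+$.

We first prove $I(\lambda)\leq\theta^+$. Let $P$ be the path of Proposition~\ref{prop:flow}. Since $Q\leq e^\beta$, all numbers in \eqref{eq:heavy-path} are at least
\[
 t=e^{-\beta}\rho=e^{\beta-\theta^+/\eps}.
\]
For $e\in F(P)$, we have $\omega_e\leq\omega_e^\eps$. Moreover, $t\leq\omega_e^\eps\leq e^{\beta-\bar c_e/\eps}$ by \eqref{eq:centered}, so $\bar c_e\leq\theta^+$. For $e\in B(P)$, we have $\omega_e\geq\max\{\omega_e^\eps,t\}$, so \eqref{eq:centered} gives
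\[
 \eps\log\frac{\omega_e}{\omega_e^\eps}\geq(\bar c_e-\theta^+)_+.
\]
Finally, $Z\leq1$ and $r_{i_P}s_{j_P}\geq t^2$. Substituting these bounds and \eqref{eq:centered} into \eqref{eq:path-identity}, we obtain
\[
 2\lambda\leq f_{i_P}+g_{j_P}+\beta\eps+2(\theta^+-\beta\eps)-\sum_{e\in B(P)}(\bar c_e-\theta^+)_+\leq2\Lambda_P(\theta^+).
\]
By Lemma~\ref{lem:rate}(i), $\lambda\leq\Lambda(\theta^+)$. Hence $I(\lambda)\leq\theta^+$.

We next prove $I(\lambda)\geq\theta^-$, for which we may assume $\theta^->0$. Then $\rho<e^{-2\beta}$, and in particular $Z\geq1/2$. Choose a tight path $P$ with $\Lambda_P(\theta^-)=\Lambda(\theta^-)$. By \eqref{eq:centered} and the first inequality in \eqref{eq:plan-mass},
\begin{align*}
 \omega_e/\omega_e^\eps&\geq1-\rho e^\beta\geq1/2&&\text{for }e\in F(P),\\
 \omega_e/\omega_e^\eps&\leq1+e^{\beta+(\bar c_e-\theta)/\eps}\leq2e^{(\bar c_e-\theta^-)_+/\eps}&&\text{for }e\in B(P).
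\end{align*}
Also $r_{i_P}s_{j_P}\leq\rho^2$, and $P$ has at most $2N-1$ cells. Thus \eqref{eq:path-identity} gives
\begin{align*}
 2\lambda&\geq f_{i_P}+g_{j_P}-\beta\eps+2\theta-2N\eps\log2-\sum_{e\in B(P)}(\bar c_e-\theta^-)_+\\
 &=2\Lambda(\theta^-)+\eps(3\beta-2N\log2).
\end{align*}
Since $2N\log2\leq\beta$, we conclude that $\lambda\geq\Lambda(\theta^-)$, and hence $I(\lambda)\geq\theta^-$. This proves \eqref{eq:uniform-mass}, and \eqref{eq:uniform-plan} follows from \eqref{eq:plan-mass}.

It remains to estimate the value. By Lemma~\ref{lem:rate}(ii), $I$ is zero up to $\lambda_*$ and has slope between $2/(N+1)$ and $1$ afterwards. Therefore
\[
 \eps e^{-I(\lambda)/\eps}\leq\int_\lambda^\infty e^{-I(u)/\eps}\dd u-(\lambda_*-\lambda)_+\leq\frac{N+1}2\,\eps e^{-I(\lambda)/\eps}.
\]
Combining this with \eqref{eq:integral} and \eqref{eq:uniform-mass} proves \eqref{eq:uniform-value}.
\end{proof}

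The next corollary explains the name of $\lambda_*$. Let $\OT(a,b)$ and $\POT^\lambda(a,b)$ be the values of \eqref{eq:intro-eot} and \eqref{eq:intro-epot} at $\eps=0$. Their equality for $\lambda>M/2$ is \cite[Theorem~2.4]{YZ}.

\begin{cor}\label{cor:threshold}
One has $\POT^\lambda(a,b)=\OT(a,b)$ if and only if $\lambda\geq\lambda_*$.
\end{cor}

\begin{proof}
The entropy is bounded on both feasible sets, so $D_{\eps,\lambda}\to\OT(a,b)-\POT^\lambda(a,b)$ as $\eps\to0$. By \eqref{eq:uniform-value}, this limit lies between two positive multiples of $(\lambda_*-\lambda)_+$.
\end{proof}

For nondegenerate weights, the leading constants of Theorem~\ref{thm:exact} are themselves valid uniformly in $\eps$ and $C$.

\begin{prop}\label{prop:nondegenerate}
Assume that the weights are nondegenerate, and put $A_0=2Nnm/\delta$. With $q$ as in \eqref{eq:kappa}, for all $\eps$, $\lambda$, and $C$,
\begin{equation}\label{eq:nondegenerate}
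 0\leq q-\rho_{\eps,\lambda}\leq A_0q^2,\qquad0\leq2\eps q-D_{\eps,\lambda}\leq\eps A_0q^2.
\end{equation}
\end{prop}

\begin{proof}
By \eqref{eq:exact-upper}, $\rho\leq q$. Put $x=nmq/\delta$. We must show $\rho\geq(1-2Nx)q$, and we may assume $x<1/2$. By \eqref{eq:cut-balance}, every cut is crossed by a cell with $\omega_e^\eps\geq\delta/(nm)$. These cells therefore form a connected spanning graph. On each of them, \eqref{eq:plan-mass} gives $|\omega_e/\omega^\eps_e-1|\leq x$ and hence $|\log(\omega_e/\omega_e^\eps)|\leq2x$.

By \eqref{eq:log-ratio}, $\log(\omega_{ij}/\omega^\eps_{ij})$ is the alternating sum of these logarithms along a path from $i$ to $j$ in that graph. Thus $\omega_{ij}\geq e^{-2(2N-1)x}\omega^\eps_{ij}$ for every cell. Also $Z\geq1-x\geq e^{-2x}$. Summing \eqref{eq:cross-ratio} over all cells gives $\rho^2\geq e^{-4Nx}q^2$, which proves the first estimate. The second follows by integration in \eqref{eq:integral}.
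\end{proof}

\begin{rem}\label{rem:weights}
The constants in Theorem~\ref{thm:uniform} must depend on the weights, and not only on $n$ and $m$. Take $a=(1-\delta,\delta)$ with $\delta\leq1/2$, $b=(1)$, and $C=(0,1)^\top$. Then $\lambda_*=1/2$, so $I(1/4)=0$, whereas $\rho_{\eps,1/4}\to\delta$ as $\eps\to0$.
\end{rem}

\begin{rem}\label{rem:dyson}
Put $z=\sqrt Z\,e^{-\lambda/\eps}$, $u=r/z$, $v=s/z$, and $K_{ij}=e^{-c_{ij}/\eps}$. By \eqref{eq:cross-ratio}, the marginal constraints read $a_i/u_i=z+(Kv)_i$ and $b_j/v_j=z+(K^\top u)_j$. This is the Dyson equation mentioned in Section~\ref{sec:introduction}. For uniform weights and a fixed square kernel with zero entries, Kr\"uger and Renfrew \cite{kruger} found power laws in $z$ determined by a longest chain of blocks. The slopes $2/k$ of $I$ are the counterpart of their exponents for a positive kernel whose entries lie on many exponential scales.
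\end{rem}

\section{Joint Limits for Gaussian Mixture Models}\label{sec:gmm}

We apply Theorem~\ref{thm:uniform} to two Gaussian mixtures
\[
 \mu=\sum_{i=1}^na_i\mu_i,\qquad\nu=\sum_{j=1}^mb_j\nu_j
\]
on $\RR^d$. We assume that the covariance matrices are positive definite and that the components within each mixture are distinct. The cost is $c_{ij}=W_2^2(\mu_i,\nu_j)$, and $T_{ij}$ denotes the affine optimal map from $\mu_i$ to $\nu_j$. As in \cite{delon,YZ}, a matrix $\omega$ induces the measure
\begin{equation}\label{eq:induced}
 \gamma_\omega=\sum_{i,j}\omega_{ij}(\Id,T_{ij})_\#\mu_i.
\end{equation}
As $\eps\to0$, the coupling $\omega^\eps$ converges to the optimal coupling $\omega^*$ of maximal entropy; see \cite{cominetti} or \cite[Proposition~4.2]{YZ}. We write $\gamma^{\eps,\lambda}=\gamma_{\omega^{\eps,\lambda}}$ and $\gamma^*=\gamma_{\omega^*}$.

Let $\Delta$ be the smallest positive entry of $\bar c$, with $\Delta=\infty$ if $\bar c=0$. We need the exponential convergence of \cite{cominetti} in the following two-sided form.

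\begin{lem}\label{lem:zero-entropy}
For every $\eps>0$,
\[
 A^{-1}e^{-\Delta/\eps}\leq\|\omega^\eps-\omega^*\|_1\leq A\,e^{-\Delta/\eps}.
\]
\end{lem}

\begin{proof}
By \eqref{eq:centered}, $\omega_e^*=0$ if $\bar c_e>0$, and $\omega_e^*\geq e^{-\beta}$ if $\bar c_e=0$. If $\Delta<\infty$, a cell with $\bar c_e=\Delta$ gives the lower bound.

For the upper bound, orient the cells according to the sign of $\omega^\eps-\omega^*$, as in Proposition~\ref{prop:flow}. The resulting flow is a circulation. It is therefore a sum of positive flows along simple directed cycles, each with at most $2N$ cells. Suppose that one of these cycles lies in $\{\bar c=0\}$. By \eqref{eq:finite-potentials}, the alternating sum of $\log\omega^{\eps'}$ along it vanishes for every $\eps'>0$. Letting $\eps'\to0$, the same holds for $\log\omega^*$. However, the orientation makes every term in the alternating sum of $\log(\omega^\eps/\omega^*)$ positive, which is a contradiction.

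Thus every cycle contains a cell with $\bar c_e>0$, and the total flow through such a cell is $\omega_e^\eps$. Consequently,
\[
 \|\omega^\eps-\omega^*\|_1\leq2N\sum_{e:\,\bar c_e>0}\omega_e^\eps\leq2Nnm\,e^\beta e^{-\Delta/\eps}.
\]
Since $2Nnm\leq Q^2\leq e^\beta$, the upper bound follows.
\end{proof}

\begin{thm}\label{thm:gmm}
For every $\eps>0$ and $\lambda\in\RR$,
\begin{equation}\label{eq:joint-rate}
 \frac1{2NA}\,e^{-\min\{I(\lambda),\Delta\}/\eps}\leq\|\omega^{\eps,\lambda}-\omega^*\|_1\leq2NA\,e^{-\min\{I(\lambda),\Delta\}/\eps}.
\end{equation}
There is a constant $c_0>0$, depending only on the Gaussian components, such that
\begin{equation}\label{eq:lift}
 c_0\|\omega^{\eps,\lambda}-\omega^*\|_1\leq\|\gamma^{\eps,\lambda}-\gamma^*\|_1\leq\|\omega^{\eps,\lambda}-\omega^*\|_1.
\end{equation}
Moreover, for any sequences $\eps_k\to0$ and $\lambda_k\in\RR$, the following are equivalent:
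\begin{enumerate}[label=\textup{(\roman*)}]
\item $(\lambda_k-\lambda_*)/\eps_k\to\infty$;
\item $\gamma^{\eps_k,\lambda_k}\to\gamma^*$ in total variation;
\item $\gamma^{\eps_k,\lambda_k}\to\gamma^*$ narrowly.
\end{enumerate}
\end{thm}

\begin{proof}
Put $x=\|\omega^{\eps,\lambda}-\omega^*\|_1$. The upper bound in \eqref{eq:joint-rate} follows by adding the upper bounds in \eqref{eq:uniform-plan} and Lemma~\ref{lem:zero-entropy}. Comparing masses gives $x\geq\rho_{\eps,\lambda}\geq A^{-1}e^{-I(\lambda)/\eps}$. By \eqref{eq:plan-mass}, we also have
\[
 A^{-1}e^{-\Delta/\eps}\leq\|\omega^\eps-\omega^*\|_1\leq x+(2N-1)\rho_{\eps,\lambda}\leq2Nx.
\]
This proves the lower bound in \eqref{eq:joint-rate}.

The upper bound in \eqref{eq:lift} is immediate from \eqref{eq:induced}. For the lower bound, it suffices to show that the finitely many measures $(\Id,T_{ij})_\#\mu_i$ are linearly independent. Group them according to the map $T_{ij}$. Two different affine maps agree only on a Lebesgue null set, so measures in different groups are mutually singular. Within a group, $i$ determines $j$, because $\nu_j$ is the image of $\mu_i$ under the common map. The first marginals within a group are thus distinct nondegenerate Gaussian measures, and these are linearly independent \cite{yakowitz}.

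By Lemma~\ref{lem:rate}(ii), condition (i) is equivalent to $I(\lambda_k)/\eps_k\to\infty$. Hence (i) implies (ii) by \eqref{eq:joint-rate} and \eqref{eq:lift}, and (ii) implies (iii). If (iii) holds, testing against the constant function gives $\rho_{\eps_k,\lambda_k}\to0$. The lower bound in \eqref{eq:uniform-mass} then gives (i).
\end{proof}

In particular, if $\Delta<\infty$, raising the penalty beyond $\Lambda(\Delta)$ does not improve the order of the error.

\begin{rem}\label{rem:maps}
The upper bound in \eqref{eq:joint-rate} passes to the other objects studied in \cite{YZ}. The displacement interpolation at time $t$ is the image of $\gamma_\omega$ under $(x,y)\mapsto(1-t)x+ty$, so it obeys the same total variation bound, uniformly in $t$. For the barycentric map
\[
 T^\omega=\frac{\sum_{i,j}\omega_{ij}p_iT_{ij}}{\sum_{i,j}\omega_{ij}p_i},
\]
where $p_i$ is the density of $\mu_i$, we argue as in \cite[Theorem~6.1]{YZ}. For $\omega=\omega^{\eps,\lambda}$, the identity
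\[
 \Bigl(\sum_ia_ip_i\Bigr)\bigl(T^\omega-T^{\omega^*}\bigr)=\sum_{i,j}(\omega^*_{ij}-\omega_{ij})\,p_i\,(T^\omega-T_{ij})
\]
gives $|T^\omega-T^{\omega^*}|\leq2(\min_ia_i)^{-1}\|\omega-\omega^*\|_1\max_{i,j}|T_{ij}|$ pointwise. The last factor belongs to $L^2(\mu)$, so the error in $L^2(\mu)$ is $O(e^{-\min\{I(\lambda),\Delta\}/\eps})$.
\end{rem}

\section{An Explicit Example}\label{sec:example}

We compute the rate function for a mixture on $\RR$ and its translate. Let $n=m=N\geq2$ and $\tau>0$, and take
\begin{equation}\label{eq:example}
 \mu=\frac1N\sum_{i=1}^N\mathcal N(i,1),\qquad\nu=\frac1N\sum_{j=1}^N\mathcal N(j+\tau,1),\qquad c_{ij}=(j-i+\tau)^2.
\end{equation}

\begin{prop}\label{prop:example}
The mixtures \eqref{eq:example} have the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $0<\tau<1/2$, then $\lambda_*=\tau^2/2$ and $\lambda_\infty=\lambda_*+(N-1)\tau$. With $x=\lambda-\lambda_*$,
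\begin{equation}\label{eq:example-rate}
 I(\lambda)=\begin{cases}
 x,&0\leq x\leq1-2\tau,\\[2pt]
 \dfrac{2x+(N-1)(1-2\tau)}{N+1},&1-2\tau\leq x\leq1+(N-1)\tau,\\[6pt]
 x-(N-1)\tau,&x\geq1+(N-1)\tau.
 \end{cases}
\end{equation}
\item If $\tau=1$ and $\lambda=1/4$, then $\|\omega^{\eps,\lambda}-\omega^\eps\|_1/\rho_{\eps,\lambda}\to2N-1$ as $\eps\to0$.
\end{enumerate}
\end{prop}

\begin{proof}
Set $f_i=-2\tau i$ and $g_j=2\tau j+\tau^2$, so that $\bar c_{ij}=(i-j)^2$. We check that this pair is centered. Let $S$ be a cut with row indices $U$ and column indices $V$, so that $w(S)=(\#U-\#V)/N$. If $U\not\subset V$, then $\partial^+S$ contains a diagonal cell, and if $V\not\subset U$, then so does $\partial^-S$. This proves (a), and also (b) when $U\neq V$. When $U=V$, condition (b) follows from the symmetry of $\bar c$.

The forward cells of a tight path are diagonal. Since $(k^2-\theta)_+\geq k(1-\theta)_+$ for every integer $k\geq1$, such a path satisfies
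\[
 2\Lambda_P(\theta)\leq2\theta+\tau^2+|j_P-i_P|\bigl(2\tau-(1-\theta)_+\bigr).
\]
Equality holds for a single diagonal cell and for the path with $i_l=j_l=l$, $l=1,\ldots,N$. Hence
\[
 \Lambda(\theta)=\theta+\frac{\tau^2}2+\frac{N-1}2\bigl(2\tau-(1-\theta)_+\bigr)_+.
\]
Inverting this function proves (i).

In case (ii), $c_{ij}-2\lambda$ is negative if $i=j+1$ and positive otherwise. The unique unregularized partial minimizer therefore places mass $1/N$ on each of the $N-1$ cells $(j+1,j)$ and nothing elsewhere. Since the entropy is bounded, $\omega^{\eps,\lambda}$ converges to it. By \eqref{eq:centered}, $\omega^\eps$ converges to the diagonal coupling. Thus $\rho_{\eps,\lambda}\to1/N$ and $\|\omega^{\eps,\lambda}-\omega^\eps\|_1\to(2N-1)/N$.
\end{proof}

Part (ii) shows that the constant $2N-1$ in \eqref{eq:plan-mass} is optimal. Part (i) shows that both extreme slopes in Lemma~\ref{lem:rate}(ii) occur and that $I$ need not be convex or concave on $[\lambda_*,\infty)$. In that case $\lambda_*=\tau^2/2$ does not depend on $N$, while the earlier sufficient threshold is $M/2=(N-1+\tau)^2/2$. Finally, $\eps\log\kappa\to\lambda_\infty$ as $\eps\to0$ by \eqref{eq:centered}. For $\lambda_*<\lambda<\lambda_\infty$, the quantity $q$ therefore diverges while $\rho_{\eps,\lambda}$ decays exponentially. Thus Theorem~\ref{thm:uniform} reaches a range of penalties in which the upper bounds of Theorem~\ref{thm:exact} give no decay.

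\section{Conclusions}\label{sec:conclusions}

At fixed regularization, the value error of EPOT has the exact asymptotics \eqref{eq:exact-limit}, with the non-asymptotic bounds \eqref{eq:exact-upper} and \eqref{eq:exact-lower}. For finite marginals, the estimates \eqref{eq:uniform-mass}--\eqref{eq:uniform-value} give the order of the unmatched mass, the plan error, and the value error for every regularization, penalty, and cost. For Gaussian mixtures, Theorem~\ref{thm:gmm} characterizes the joint limits with $\eps\to0$ that recover the maximum-entropy plan and gives the order of convergence.

We have not optimized the constant $A$ in \eqref{eq:constants}. For degenerate weights, the uniform estimates identify the errors up to this constant, and they do not provide a leading coefficient as \eqref{eq:nondegenerate} does. Such a coefficient, and a counterpart of the rate function \eqref{eq:rate} for continuous marginals, remain to be found.

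\end{document}
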